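# Sensor Thresholds for Intersection-Based Distributed Interval Observers with Random Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many randomly drawn sensors are needed by distributed interval observers that fuse estimates by intersection. Agents exchange bounds on $M$ linear functions of the state, chosen before the sensors are drawn, and use received bounds only as constraints. Their memory, computation and number of communication rounds are unrestricted. Suppose that the plant has a real eigenvalue of modulus at least one and geometric multiplicity $q$, and that each output matrix is Gaussian with $q-r$ rows. For $2\le M\le e^{r/20}$, we show that stability with probability $1/2$ requires at least $(r/(7\ln M))^{r/2}/(2q^3)$ agents. For banks of $q$ single or double integrators on strongly connected graphs, where $q$ agents already give collective observability, a refined form of this bound is tight up to factors polynomial in $q$ and $M$. For these plants, with scalar Gaussian sensors and coordinate intervals, we also find sharp thresholds as $q\to\infty$. The best scheme improves on the design of Khajenejad, Brown and Martínez by a factor asymptotic to $e^{\gamma_{\rm E}}\ln q$, where $\gamma_{\rm E}$ is Euler's constant, and both need $q^{q/2+o(q)}$ agents.

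## I. Introduction

Sensor networks that monitor safety-critical processes must often deliver guaranteed bounds on a state that no single node can observe. For point estimates, it is well understood when cooperation solves this problem. On a strongly connected graph, a distributed observer exists whenever the sensors are collectively detectable [1], [2]. For nonsingular plants, the same condition yields bounded set-valued estimates if agents propagate and intersect exact sets [3]. Such sets, however, can be expensive to store and transmit.

Khajenejad, Brown and Martínez [4] proposed a much lighter *distributed interval observer* (DIO). Each agent sends one interval per state coordinate, intersects what it receives, and computes its gains from a local linear program (LP). They prove stability under *collective positive detectability over neighborhoods*, and remark that collective observability is not enough. Their later work treats unknown inputs [5] and nonlinear plants [6]. The latter includes a centralized mixed-integer design, and an example where it succeeds although the local design fails.

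These works do not quantify the distance between their conditions and collective observability. One could hope to close it with better gains, longer memory, more rounds, another coordinate system, or redundant directions as in template polyhedra [7]. To our knowledge, no lower bound covering these options has been published.

*Contributions.* We determine how much these options can achieve for random sensors, provided that the directions of the exchanged intervals do not depend on the sensors. Theorem 1 gives a lower bound for every plant with a repeated real mode of modulus at least one that no agent can detect alone. With polynomially many agents and directions, each agent must itself measure all but logarithmically many dimensions of the eigenspace. Theorem 2 matches the bound, up to polynomial factors, for banks of $q$ single or double integrators, the class containing both examples in [4].

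For this class, with scalar Gaussian sensors and coordinate intervals, Theorem 3 gives the last two thresholds below. Here $1/p_q\sim e\,\pi^{(q-1)/2}\big(\tfrac{q-1}{2}\big)!$.

| Property | Number of agents |
|---|---|
| Collective observability | $q$ |
| Some intersection scheme is stable | $(1+o(1))\,e^{-\gamma_{\rm E}}/p_q$ |
| The LP design of [4] is stable | $(1+o(1))\,(\ln q)/p_q$ |

Finally, Theorem 4 treats sparse Gaussian sensors that read $\kappa$ targets each. The number of agents needed per target remains super-exponential in $\kappa$.

## II. Preliminaries

*Notation.* Inequalities and absolute values of vectors and matrices are entrywise. We write $F_j$ for row $j$ of $F$, $\rho(\cdot)$ for the spectral radius, $\mathbf e_j$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. Set $J^+=\max(J,0)$ and $J^-=J^+-J$. Non-integer factorials are defined by the gamma function. An event holds *with high probability* (w.h.p.) if its probability tends to one as $q\to\infty$.

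*Intervals.* Interval observers are built on the following bound.

**Proposition 1** [8, Lemma 1]. *If $\underline x\le x\le\overline x$, then $J^+\underline x-J^-\overline x\le Jx\le J^+\overline x-J^-\underline x$. This interval has width $|J|(\overline x-\underline x)$.*

*Spherical Geometry.* Let $q\ge2$, let $\theta$ be uniform on the unit sphere of $\mathbb R^q$, and put $Q_j=\theta_1^2+\dots+\theta_j^2$, with $Q_0=0$. The *measure* of a set is the probability that it contains $\theta$. Radii and neighborhoods on the sphere are angular.

**Proposition 2** (Lévy's inequality [9]). *If a closed subset of the sphere has at least the measure of a cap of radius $\phi$, then its open $\varepsilon$-neighborhood has at least the measure of a cap of radius $\phi+\varepsilon$.*

**Proposition 3** (Steiner and Crofton formulas [10, Theorem 3.1 and (2.10)]). *Let $\mathcal C\subset\mathbb R^q$ be a polyhedral cone that is not a subspace. There are $V_0,\dots,V_q\ge0$, its intrinsic volumes, such that*
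$$\Pr[\operatorname{dist}^2(\theta,\mathcal C)\le s]=\sum_{j=0}^q V_j\Pr[Q_{q-j}\le s].$$
*A uniformly random subspace of codimension $r$ meets $\mathcal C\setminus\{0\}$ with probability $2(V_{r+1}+V_{r+3}+\cdots)$.*

For $1\le j<q$ and $s\in[0,1]$, define
$$f_j(s)\triangleq\Big(\frac{qs}{j}\Big)^{j/2}\Big(\frac{q(1-s)}{q-j}\Big)^{(q-j)/2}.$$

**Proposition 4.** *We have $\Pr[Q_j\le s]\ge f_j(s)/q^2$. A cap of radius $\phi\le\pi/2$ has measure at most $\frac12\sin^{q-1}\phi$.*

*Proof.* Put $a=j/2$, $b=(q-j)/2$ and $g(s)=s^a(1-s)^b$, so that $f_j=g/\max g$. The density of $Q_j$ is $s^{a-1}(1-s)^{b-1}/\mathrm B(a,b)$. Its numerator is at least $g'(s)/a$. Its denominator equals $\frac{(a+b)(a+b+1)}{ab}\int_0^1g$, and $\int_0^1g\le\max g$. Hence
$$\Pr[Q_j\le s]\ge\frac{b\,f_j(s)}{(a+b)(a+b+1)}\ge\frac{f_j(s)}{q^2}.$$
The cap has measure $\frac12\Pr[Q_{q-1}\le\sin^2\phi]$. Substituting $s=s'\sin^2\phi$ in this integral, and using $(1-s)^{-1/2}\le(1-s')^{-1/2}$, gives the second bound. ∎

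## III. Problem Formulation

***System Assumptions.*** A network of $N$ agents, communicating over a fixed strongly connected digraph, observes the plant
$$x_{k+1}=Ax_k+w_k,\qquad y^i_k=C^ix_k+v^i_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $y^i_k\in\mathbb R^m$. The agents know that $\underline x_0\le x_0\le\overline x_0$ and that $\|w_k\|_\infty,\|v^i_k\|_\infty\le\Delta$.

Throughout, $A$ has a real eigenvalue $\lambda$ with $|\lambda|\ge1$, whose eigenspace $E$ has dimension $q>m\ge1$. We write
$$r\triangleq q-m,\qquad U_i\triangleq E\cap\ker C^i.$$
The condition $q>m$ says that a generic agent cannot detect this mode alone.

**Definition 1** (Intersection Scheme). A *format* is a finite set $\mathcal A\subset\mathbb R^n$ of directions. A *claim* is a statement $\underline c\le a^\top x_l\le\overline c$, with $a\in\mathcal A$ and $l\ge0$. In an *intersection scheme*, at each time $k$, each agent sends finitely many claims and outputs *framers* $\underline x^i_k\le x_k\le\overline x^i_k$. Every claim and framer of an agent must hold for all trajectories of (1) that reproduce its own measurements so far and satisfy the claims it has received so far.

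Agents may thus know every $C^i$, store their whole history, compute exact feasible sets, and reuse measurements between rounds. They may not decode additional information from the numerical values of the endpoints.

**Definition 2** (Stability). Let $\delta_k=\max_i\|\overline x^i_k-\underline x^i_k\|_\infty$. A scheme is *input-to-state stable* (ISS) if
$$\delta_k\le\beta(\|\overline x_0-\underline x_0\|_\infty,k)+\gamma(\Delta)$$
for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, for all initial intervals, all $\Delta\ge0$ and all trajectories.

The DIO of [4] starts from the identity
$$x_{k+1}=\tilde A^ix_k+L^iy^i_k+\Gamma^iy^i_{k+1}+\eta^i_k,\qquad \tilde A^i=A-L^iC^i-\Gamma^iC^iA,\tag{2}$$
where $\eta^i_k$ is linear in the noise. Each agent bounds (2) by Proposition 1, and then intersects with its neighbors $d$ times. This is an intersection scheme in the *coordinate format* $\{\mathbf e_1,\dots,\mathbf e_n\}$. The *LP gains* of [4] minimize the sum of the entries of $|\tilde A^i|$.

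**Definition 3** (Tracking Plant). A *tracking plant* with $q$ targets has $A=I_q\otimes A_0$ and $C^i=G^i\otimes C_0$, where $G^i\in\mathbb R^{m\times q}$ and either $A_0=C_0=1$ or
$$A_0=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad C_0=\begin{bmatrix}1&0\end{bmatrix},\qquad\tau>0.$$

In this case $\lambda=1$, the eigenspace $E\cong\mathbb R^q$ consists of the positions, and $U_i\cong\ker G^i$. The plant is collectively observable exactly when the rows of all the $G^i$ span $\mathbb R^q$.

**Problem 1.** Given that the format is fixed before the sensors are drawn at random, find how many agents are needed for an ISS intersection scheme to exist.

## IV. Limits of Intersection-Based Observers

We first give deterministic certificates of failure and of stability. We then apply them to arbitrary formats, and finally to the coordinate format.

### A. Barriers and Stabilizing Gains

**Definition 4** (Barrier). A *barrier* is a family of nonempty finite sets $Z_i\subset U_i$, not all equal to $\{0\}$, such that for every $a\in\mathcal A$ the value $\max_{z\in Z_i}|a^\top z|$ is the same for all $i$.

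**Lemma 1** (Open-Loop Growth). *Suppose that a barrier exists. Run any intersection scheme on the zero trajectory, with zero realized noise and initial interval $[-c_0\mathbf 1,c_0\mathbf 1]$. Then $\delta_k\ge2c_k$, where $c_{k+1}=|\lambda|c_k+\Delta$. In particular, no intersection scheme is ISS.*

*Proof.* Replace $Z_i$ by $Z_i\cup(-Z_i)$, and rescale so that the largest $\infty$-norm in $Z=\bigcup_iZ_i$ is one. For $z\in Z$, the sequence $x^z_k=\operatorname{sgn}(\lambda)^kc_kz$ is a trajectory of (1), with $w_k=\operatorname{sgn}(\lambda)^{k+1}\Delta z$. If $z\in Z_i$, it reproduces the zero measurements of agent $i$.

We show by induction, in order of transmission, that every claim holds for all $x^z$ with $z\in Z$. Suppose that agent $i$ sends a claim about $a^\top x_l$. By the induction hypothesis and Definition 1, the claim holds for $x^z$ whenever $z\in Z_i$. Its interval therefore contains $\pm c_l\max_{z\in Z_i}|a^\top z|$. Since this maximum is the same for all agents, the claim holds for all $z\in Z$.

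Consequently, the framers of agent $i$ enclose $\pm c_kz$ for every $z\in Z_i$. With $\Delta=0$ and $c_0>0$, the widths do not tend to zero. ∎

For the converse direction, consider a tracking plant and a matrix $F\in\mathbb R^{M\times q}$ of rank $q$. We use the rows of $F\otimes I$ as the format, where $I$ has the size of $A_0$. For $h\in\mathbb R^M_{\ge0}$, set
$$\varphi^i_j(h)\triangleq\max\{F_jz:\ |Fz|\le h,\ G^iz=0\}\le h_j.\tag{3}$$
We say that agent $i$ *contracts* $j$ if the inequality is strict. The next lemma adapts the selection argument of [4, Theorem 1].

**Lemma 2** (Stabilizing Gains). *Suppose that, for some $h>0$, every $j$ is contracted by some agent. Then there is an ISS intersection scheme with constant gains and one round per step. The gains of agent $i$ depend only on $A_0$, $F$, $h$ and $G^i$. For $F=I_q$, the scheme is the DIO with $d=1$.*

*Proof.* We have $A_0=L_0C_0+\Gamma_0C_0A_0$, with $(L_0,\Gamma_0)=(1,0)$ for the single integrator, and with $L_0=[0\ \ {-1/\tau}]^\top$, $\Gamma_0=[1\ \ 1/\tau]^\top$ for the double integrator. LP duality in (3) provides matrices $J^i$ and $K^i$ such that
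$$F=J^iF+K^iG^i,\qquad |J^i|h=\varphi^i(h).$$
When $i$ does not contract $j$, we choose $J^i_j=\mathbf e_j^\top$ and $K^i_j=0$. The vector $\xi_k=(F\otimes I)x_k$ then satisfies
$$\xi_{k+1}=(J^i\otimes A_0)\xi_k+(K^i\otimes L_0)y^i_k+(K^i\otimes\Gamma_0)y^i_{k+1}+\eta^i_k,$$
with $\eta^i_k$ linear in the noise. For $F=I_q$ this is (2). Each agent bounds this expression by Proposition 1 and intersects once with its neighbors. It obtains framers for $x_k$ from a left inverse of $F\otimes I$.

Let $\ell(i,j)=i$ if $i$ contracts $j$. Otherwise, let $\ell(i,j)$ be the predecessor of $i$ on a shortest path from the set of agents that contract $j$. Let $J_*$ be the $NM\times NM$ matrix whose row $(i,j)$ contains $|J^\ell_j|$ in block $\ell=\ell(i,j)$, and zeros elsewhere. An intersection is no wider than any of its members, so the stacked widths obey
$$\varepsilon_{k+1}\le(J_*\otimes A_0)\varepsilon_k+c\Delta\mathbf 1$$
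for a constant $c$.

Put $\bar h=\mathbf 1\otimes h$. Then $J_*\bar h\le\bar h$, strictly in each row for which $\ell(i,j)$ contracts $j$. Every other row copies entry $(\ell(i,j),j)$. Induction along the shortest paths gives $J_*^N\bar h<\bar h$. Hence $\rho(J_*\otimes A_0)=\rho(J_*)<1$, which implies ISS. ∎

If $F$ could be assembled from $q$ independent rows of the $G^i$, each row would be contracted by its owner, and collective observability would suffice. The bounds below thus measure the cost of fixing the format in advance.

### B. Arbitrary Formats

To construct a barrier, we look for a polyhedron with the prescribed normals whose facets all meet every $U_i$. The normals may be clustered, so equal offsets could leave some facets tiny. We first choose offsets that give all facets the same solid angle. This is a known argument from optimal transport [11], with the logarithmic cost used in [12].

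**Lemma 3** (Balanced Facets). *Let $a_1,\dots,a_M\in\mathbb R^q$ be nonzero and pairwise nonparallel. There is $h>0$ such that each cone*
$$\mathcal K_j=\{z:\ a_j^\top z/h_j\ge|a_l^\top z|/h_l\ \text{ for all }l\}$$
*has measure $1/(2M)$.*

*Proof.* The function $\Psi(t)=\mathbb E\max_j(t_j+\ln|a_j^\top\theta|)$ is finite and convex. It is at least $\max_jt_j+\min_j\mathbb E\ln|a_j^\top\theta|$, so it attains a minimum on the hyperplane $\sum_jt_j=0$. Ties in the maximum have probability zero. Thus $\Psi$ is differentiable, and $\partial_j\Psi$ is the probability that $j$ attains the maximum.

At the minimizer these probabilities coincide, so each equals $1/M$. With $h_j=e^{-t_j}$, index $j$ attains the maximum exactly on $\mathcal K_j\cup(-\mathcal K_j)$. ∎

Next, we show that a random subspace rarely misses such a cone. For hyperplanes, the extremal cones are circular [13]. For general dimensions, we use the Steiner formula to control the intrinsic volumes, an approach developed in [14].

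For an integer $M\ge2$, put
$$u\triangleq1-M^{-2/(q-1)}.\tag{4}$$
Since $1-4^{-x}\ge3x/4$ on $[0,1]$, we have $qu\ge3/4$.

**Lemma 4** (Missing a Facet). *Suppose that $u\le r/q$, and let $\mathcal K\subset\mathbb R^q$ be a polyhedral cone of measure $1/(2M)$. A uniformly random $r$-dimensional subspace $U$ misses the interior of $\mathcal K$ with probability at most $q^3f_r(u)$.*

*Proof.* Call this probability $P$, and let $\mathcal C=\{y:y^\top z\le0\text{ for all }z\in\mathcal K\}$. The cone $\mathcal C$ is not a subspace. If $U$ misses the interior of $\mathcal K$, separation gives a nonzero vector in $U^\perp\cap\mathcal C$. Proposition 3 yields $P\le2\sum_{j\ge r}V_j$.

Define $t,\alpha\in(0,\pi/2)$ by $\sin^2t=u$ and $\tan\alpha=(m/r)\tan t$. The assumption $u\le r/q$ is equivalent to $t+\alpha\le\pi/2$. Since $1/(2M)=\frac12\cos^{q-1}t$, the cone $\mathcal K$ has at least the measure of a cap of radius $\pi/2-t$.

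If $\operatorname{dist}(\theta,\mathcal C)\le\sin\alpha$, then $\theta^\top z\le\sin\alpha$ for every unit vector $z\in\mathcal K$. So $\theta$ lies outside the open $(\pi/2-\alpha)$-neighborhood of $\mathcal K$. By Propositions 2 and 4,
$$\Pr[\operatorname{dist}(\theta,\mathcal C)\le\sin\alpha]\le\tfrac12\sin^{q-1}(t+\alpha).$$
On the other hand, $Q_{q-j}\le Q_m$ for $j\ge r$. By Propositions 3 and 4,
$$\Pr[\operatorname{dist}(\theta,\mathcal C)\le\sin\alpha]\ge\frac P2\cdot\frac{f_m(\sin^2\alpha)}{q^2}.$$

The choice of $\alpha$ gives $\sin(t+\alpha)=\frac qr\sin t\cos\alpha=\frac qm\cos t\sin\alpha$. Multiplying the $r$th power of the first product by the $m$th power of the second, we obtain
$$\sin^q(t+\alpha)=f_r(u)\,f_m(\sin^2\alpha).$$
Therefore $P\le q^2f_r(u)/\sin(t+\alpha)$. Finally, $\sin(t+\alpha)\ge\sqrt u\ge1/q$. ∎

These lemmas combine into our main lower bound.

**Theorem 1** (Lower Bound for All Formats). *Consider any plant as in Section III. Fix a format with at most $M$ directions not orthogonal to $E$, where $M\ge2$ and $u\le r/q$. Suppose that each $U_i$ is uniformly distributed among the $r$-dimensional subspaces of $E$, not necessarily independently. Then, except with probability at most*
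$$q^3MN\,f_r(u),\tag{5}$$
*a barrier exists and no intersection scheme is ISS.*

The distributional assumption holds if $C^i$, or $G^i$ for a tracking plant, has independent standard Gaussian entries.

*Proof.* Project the directions onto $E\cong\mathbb R^q$. Discard zero vectors and keep one vector from each parallel class, which does not affect Definition 4. Add directions until there are exactly $M$, pairwise nonparallel. The offsets $h$ and cones $\mathcal K_j$ of Lemma 3 do not depend on the sensors.

By Lemma 4 and a union bound, except with probability (5), every $U_i$ contains an interior point $z_{ij}$ of every $\mathcal K_j$. Since $a_j^\top z_{ij}>0$, we can scale it so that $a_j^\top z_{ij}=h_j$. Then $|a_l^\top z_{ij}|\le h_l$ for all $l$. Thus $Z_i=\{z_{i1},\dots,z_{iM}\}$ satisfies $\max_{z\in Z_i}|a_j^\top z|=h_j$ for all $i$ and $j$, and Lemma 1 applies. ∎

For tracking plants, the quantity $f_r(u)$ also governs what can be achieved.

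**Theorem 2** (Matching Construction). *Consider a tracking plant with independent standard Gaussian matrices $G^i$, and let $M\ge2$ satisfy $u\le r/q$. There is a fixed matrix $F$ with $4q^4M$ rows for which Lemma 2 applies with $h=\mathbf 1$, except with probability at most*
$$4q^4M\exp\big(-Nf_r(u)/q^2\big).$$
*In particular, the gains are computed locally and one round per step suffices.*

*Proof.* We first find $F$ with unit rows such that
$$\|Fz\|_\infty\ge\sqrt u\,\|z\|_2\quad\text{for all }z.\tag{6}$$
Let $\eta=1/(3q^2)$. The sphere has a Euclidean $\eta$-net with at most $(1+2/\eta)^q<e^{2q^2}$ points. Put $u'=(\sqrt u+\eta)^2\le u+q^{-2}$. Since $1-u\ge1/q$, we have $1-u'\ge(1-u)(1-1/q)$. For each net point $z$, Proposition 4 gives
$$\Pr\big[|\theta^\top z|\ge\sqrt u+\eta\big]\ge\frac{f_{q-1}(1-u')}{q^2}\ge\frac{(1-u)^{(q-1)/2}\sqrt{qu}}{q^2}\ge\frac1{2q^2M}.$$
With $4q^4M$ independent random rows, all rows fail this inequality at a given net point with probability at most $e^{-2q^2}$. Some choice of rows therefore serves every net point, and it satisfies (6).

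Fix this $F$, and let $\Pi_i$ be the orthogonal projection onto $\ker G^i$. By (6), $\varphi^i_j(\mathbf 1)\le\|\Pi_iF_j^\top\|_2/\sqrt u$. The variable $\|\Pi_iF_j^\top\|_2^2$ has the law of $Q_r$. Hence the agents contract $j$ independently, each with probability at least $f_r(u)/q^2$. A union bound over $j$ completes the proof. ∎

For success probability $1/2$, at least $1/(2q^3Mf_r(u))$ agents are thus necessary with $M$ rows, and $\lceil q^2\ln(8q^4M)/f_r(u)\rceil$ agents are sufficient with $4q^4M$ rows. The following estimates make these bounds explicit.

**Corollary 1.**

*(a) If $2\le M\le e^{r/20}$, then $u\le r/q$ and*
$$\Big(\frac{\ln M}r\Big)^{r/2}\le f_r(u)\le Mf_r(u)\le\Big(\frac{7\ln M}r\Big)^{r/2}.$$

*(b) For any $M\ge2$, and sensors as in Theorem 1, an ISS scheme can exist with probability at least $1/2$ only if $r\le20\ln(2q^3MN)$.*

*(c) Consider a tracking plant with $q$ sufficiently large. For every format with at most $1.41^q$ directions, there are $q$ scalar sensors with orthonormal rows for which no intersection scheme is ISS.*

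*Proof.* (a) Here $q\ge15$, and $u=1-e^{-x}$ with $x=2\ln M/(q-1)\le\min\{1/10,r/q\}$. So $u\le r/q$. Using $(q/m)^m\le e^r$ and $e^x-1\le1.06x$, we get
$$Mf_r(u)\le\big(eq(e^x-1)/r\big)^{r/2}\le(7\ln M/r)^{r/2}.$$
Also $f_r(u)\ge(qu/r)^{r/2}/M$. The lower bound follows from $qu\ge1.9\ln M$ and $M^{2/r}\le e^{0.1}$.

(b) Either $M>e^{r/20}$, or (a) and Theorem 1 give $q^3N(7/20)^{r/2}\ge1/2$. Each case implies the claim.

(c) Give the agents the rows of a uniformly random orthogonal matrix, and take $M=\lfloor1.41^q\rfloor$. For $m=1$,
$$Mf_{q-1}(u)\le\sqrt{eq}\,\big(M^{2/(q-1)}-1\big)^{(q-1)/2}.$$
Since $1.41^2<2$, for large $q$ we have $u\le1/2$, and (5) is less than one. ∎

### C. Sharp Thresholds for the Coordinate Format

We now consider tracking plants in the coordinate format, with scalar sensors $G^i=g^i\in\mathbb R^{1\times q}$. A row $g$ is *$h$-dominated at $s$* if
$$|g_s|h_s>\sum_{t\ne s}|g_t|h_t.$$
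Alternative (i) below says that $q$ of the rows form a nonsingular H-matrix, the classical convergence condition for interval iterations [15]. The proof uses a standard device from nonlinear Perron–Frobenius theory [16].

**Lemma 5** (Alternative). *Exactly one of the following holds.*

*(i) For some $h>0$, each $s$ has a row that is $h$-dominated at $s$. In this case, some constant gains make the DIO ISS with $d=1$.*

*(ii) For some nonzero $h\ge0$, no row is $h$-dominated at any index. In this case, no intersection scheme in the coordinate format is ISS.*

*Proof.* For $F=I_q$, (3) becomes
$$\varphi^i_s(h)=\min\Big\{h_s,\ \sum_{t\ne s}|g^i_t|h_t/|g^i_s|\Big\},$$
read as $h_s$ when $g^i_s=0$. Under (i), Lemma 2 applies. Under (ii), one maximizer in (3) for each pair $(i,s)$ gives a barrier. So the alternatives exclude each other.

The map $\varphi=\min_i\varphi^i$ is continuous. For $\eta>0$, Brouwer's theorem gives $h$ in the unit simplex and $c>0$ with $\varphi(h)+\eta\mathbf 1=ch$, and necessarily $h>0$. If $c\le1$ for some $\eta$, then (i) holds. Otherwise, a limit point as $\eta\to0$ satisfies $\varphi(h)\ge h$, which is (ii). ∎

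For a standard Gaussian row $g$, define
$$p_q\triangleq\Pr\Big[|g_1|>\sum_{t=2}^q|g_t|\Big],\qquad \bar p_q\triangleq\frac1{\pi^{(q-1)/2}\big(\frac{q-1}2\big)!}.$$

**Theorem 3** (Sharp Thresholds). *We have $\bar p_q/e\le p_q\le\bar p_q$ and $p_q\sim\bar p_q/e$. Consider a tracking plant in the coordinate format, with independent standard Gaussian rows $g^i$. For fixed $\epsilon\in(0,1)$, the following hold w.h.p.*

*(a) If $Np_q\ge(1+\epsilon)\ln q$, the DIO with LP gains is ISS for every $d\ge1$. If $Np_q\le(1-\epsilon)\ln q$, it is ISS for no $d$.*

*(b) If $Np_q\ge(1+\epsilon)e^{-\gamma_{\rm E}}$, some constant gains make the DIO ISS with $d=1$. If $Np_q\le(1-\epsilon)e^{-\gamma_{\rm E}}$, no intersection scheme is ISS.*

The stabilizing gains in (b) may depend on all the sensors.

*Proof.* **Step 1: the law of one row.** Put $\nu=q-1$. For fixed $s$, write
$$(|g_t|/|g_s|)_{t\ne s}=R_s\,\omega,$$
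with $\omega$ in the unit simplex of $\mathbb R^\nu$. Let $\mu$ be the uniform probability on that simplex. The vector of ratios has the folded multivariate Cauchy density $2^\nu(\frac q2-1)!\,\pi^{-q/2}(1+\|\cdot\|_2^2)^{-q/2}$. By the duplication formula, $(R_s,\omega)$ has the law
$$\bar p_q\,\nu R^{\nu-1}(1+R^2\|\omega\|_2^2)^{-q/2}\,dR\,d\mu(\omega).\tag{7}$$

Under $\mu$, the vector $\omega$ is proportional to a vector $W$ of independent unit exponentials. Thus $\mathbb E\|\omega\|_2^2=2/q$, and $q\|\omega\|_2^2\to2$ in probability. Moreover,
$$\mu(\|\omega\|_\infty>1/4)\le\nu(3/4)^{\nu-1}.\tag{8}$$
The function $\psi(R)=\int(1+R^2\|\omega\|_2^2)^{-q/2}d\mu$ is decreasing and at most one. Jensen's inequality gives $\psi(1)\ge1/e$. Also, $\psi(R)\to1/e$ whenever $q\to\infty$ and $R\to1$. Integrating (7) over $R<1$ proves the statements about $p_q$.

Call the index of the largest $|g_s|$ the *head* of $g$, and put $R=\min_sR_s$, which is attained at the head. Index $s$ is the head exactly when $R_s\|\omega\|_\infty<1$, up to null events. Let $x_*=q^{3/\nu}$, so that $x_*\to1$. By (7) and (8),
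$$\Pr[\text{head}=s,\ R\le x]=(1+o(1))\,p_qx^\nu\tag{9}$$
uniformly for $1/x_*\le x\le x_*$.

Call a row *relevant* if $R\le x_*$. Given its head and its value of $R$, the vector $\omega$ of a relevant row has density at most $3$ with respect to $\mu$, for large $q$. Indeed, the normalizing constant is at least $\psi(x_*)-o(1)\ge1/3$.

**Step 2: the LP gains.** The rows $C_0$ and $C_0A_0$ span all row vectors of their length. The LP therefore splits into independent problems $\min_\ell\|c\,\mathbf e_s^\top-\ell g\|_1$, one for each $s$ and each entry $c$ of $A_0$. The unique minimizer is $\ell=c/g_s$ if $R_s<1$, and $\ell=0$ if $R_s>1$. Almost surely, then, $\tilde A^i=J^i\otimes A_0$, with $J^i$ as in Lemma 2 for $h=\mathbf 1$.

If each $s$ has a row with $R_s<1$, the proof of Lemma 2 gives ISS for every $d\ge1$. If some $s$ has none, then for $\Delta=0$ the interval for the last component of target $s$ never changes, so the DIO is not ISS.

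For one row, the events $\{R_s<1\}$ are disjoint, and each has probability $p_q$. The number of indices $s$ without such a row has mean $q(1-p_q)^N$ and variance at most its mean. Markov's and Chebyshev's inequalities prove (a).

**Step 3: choice of weights.** Adding rows preserves alternative (i), and deleting rows preserves (ii). Since $1/p_q\to\infty$, it suffices for (b) to treat a Poisson number of rows with mean $\vartheta/p_q$, for fixed $\vartheta\ne e^{-\gamma_{\rm E}}$.

Let $h_s$ be the least value of $R$ among the rows with head $s$, and put $X_s=\vartheta h_s^\nu$. By Poisson thinning, the $X_s$ are independent. By (9),
$$\Pr[X_s>x]=e^{-(1+o(1))x}\quad\text{uniformly for }q^{-2}\le x\le q.$$
W.h.p. all $X_s$ lie in this range, and then $\max_sh_s\le x_*$ and $\max_sh_s\le x_*\min_sh_s$.

After clipping $X_s$ to this range, $\ln X_s$ is bounded in absolute value by $2\ln q$. By dominated convergence of the tail integrals, its mean tends to $\int_0^\infty e^{-x}\ln x\,dx=-\gamma_{\rm E}$. Now put
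$$\zeta_s\triangleq\nu(h_s-1)=\ln(X_s/\vartheta)+O(\ln^2q/q).$$
W.h.p. all $|\zeta_s|\le4\ln q$, and Chebyshev's inequality gives
$$\frac1q\sum_s\zeta_s\to\chi\triangleq-\gamma_{\rm E}-\ln\vartheta\ne0\quad\text{in probability}.$$
The expected number of relevant rows is $O(q^4)$ by (9), so w.h.p. there are at most $q^5$.

**Step 4: verification of the alternative.** Condition on the number of rows, their heads and their values of $R$. This fixes $h$, and we may assume the properties established in Step 3.

Consider a relevant row with head $s$, and put $H=\sum_{t\ne s}\omega_th_t$. Under $\mu$, the sign of $H-1$ is that of $\sum_{t\ne s}W_t\zeta_t$, whose mean is $(1+o(1))q\chi$. By Bernstein's inequality for exponential variables, this sign differs from that of $\chi$ with probability at most $\exp(-cq/\ln^2q)$, where $c>0$ depends only on $\vartheta$. Using the density bound $3$, (8) and a union bound, we conclude that w.h.p. every relevant row satisfies
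$$\operatorname{sgn}(H-1)=\operatorname{sgn}\chi,\qquad\|\omega\|_\infty\le1/4.$$

Suppose that $\vartheta>e^{-\gamma_{\rm E}}$, so that $\chi<0$. The row attaining $h_s$ is relevant, and it satisfies $\sum_{t\ne s}|g_t|h_t/|g_s|=h_sH<h_s$. Alternative (i) holds.

Suppose instead that $\vartheta<e^{-\gamma_{\rm E}}$, so that $\chi>0$. We check that no row is $h$-dominated.

- If a row is not relevant, then for every $s$ we have $\sum_{t\ne s}|g_t|h_t\ge x_*|g_s|\min_th_t\ge|g_s|h_s$.
- A relevant row is not dominated at its head $s$, since $RH\ge R\ge h_s$.
- It is not dominated at any $t\ne s$, since $|g_t|h_t\le\frac14x_*^2|g_s|h_s\le|g_s|h_s$.

Alternative (ii) holds, and Lemma 5 proves (b). ∎

The last result shows that the obstruction does not require every sensor to read every target.

**Theorem 4** (Sparse Sensors). *Consider a tracking plant in the coordinate format, and let $2\le\kappa\le q$. Suppose that the rows $g^i$ are independent, each with $\kappa$ independent standard Gaussian entries on a uniformly random support. An ISS intersection scheme exists with probability at most $66\,\kappa^{5/2}p_\kappa N/q$. The DIO with LP gains is ISS with probability at least $1-q\exp(-\kappa p_\kappa N/q)$.*

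*Proof.* For the second statement, apply Step 2 above, noting that now $\Pr[R_s<1]=\kappa p_\kappa/q$.

For the first, suppose that alternative (i) holds. Let $S$ consist of the $\lceil q/(2\kappa^{3/2})\rceil$ indices with the smallest weights $h_s$. For each $s\in S$, a row that is $h$-dominated at $s$ satisfies
$$|g_s|>\sum_{t\notin S}|g_t|.\tag{10}$$
These rows are distinct, since a row is dominated at no more than one index.

Fix $S$ and $s\in S$. Given that $s$ is in the support of a row, any $l$ specified other support positions all lie in $S$ with probability at most $((|S|-1)/(q-1))^l\le\kappa^{-3l/2}$. Log-convexity of the gamma function gives $\bar p_{j-1}/\bar p_j\le\sqrt{\pi j/2}$. Hence $p_{\kappa-l}\le e(2\kappa)^{l/2}p_\kappa$, where $p_1=\bar p_1=1$. So (10) has probability at most
$$\frac\kappa q\sum_{l=0}^{\kappa-1}\binom{\kappa-1}{l}\kappa^{-3l/2}p_{\kappa-l}\le\frac{e^{1+\sqrt2}\kappa p_\kappa}q\le\frac{12\kappa p_\kappa}q.$$
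A union bound over $S$ and over the distinct rows bounds the probability of (i) by
$$\binom q{|S|}\Big(\frac{12\kappa p_\kappa N}q\Big)^{|S|}\le\Big(\frac{66\,\kappa^{5/2}p_\kappa N}q\Big)^{|S|}.$$
This proves the claim when the base is below one, and the claim is trivial otherwise. ∎

Thus, at every sparsity level, the number of agents needed by the LP design is within a factor $O(\kappa^{3/2}\ln q)$ of the best possible in the coordinate format.

## V. Numerical Examples

The following examples evaluate the results above for tracking plants in the coordinate format.

*Example 1:* Let $q=N=2$. For the orthogonal rows $g^1=[1\ \ 1]$ and $g^2=[1\ \ {-1}]$, the sets $Z_1=\{(1,-1)\}$ and $Z_2=\{(1,1)\}$ form a barrier. For $g^1=[1\ \ 2]$ and $g^2=[1\ \ 3]$, the LP gains fail, because neither row has $R_1<1$. However, $h=(5,2)$ satisfies alternative (i), so other gains succeed. Theorem 3 measures the benefit of this reweighting in high dimension.

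*Example 2:* Let $q=200$ and $m=100$, with independent Gaussian sensors. Any two agents are collectively observable almost surely. Here $M=200$, $u\approx0.0519$ and $f_{100}(u)\approx4.9\times10^{-36}$. By Theorem 1, an ISS intersection scheme exists with probability less than $10^{-26}N$.

*Example 3:* Let each agent read a Gaussian combination of $\kappa=20$ random targets, for any $q\ge20$. Since $p_{20}\le\bar p_{20}<1.68\times10^{-11}$, Theorem 4 bounds the probability of success by $2\times10^{-6}N/q$. Success with probability $1/2$ requires at least $250{,}000$ agents per target.

## VI. Conclusion and Future Work

We bounded the number of random sensors needed by intersection-based interval observers whose directions are fixed in advance. For tracking plants, the trade-off between agents and directions was determined up to polynomial factors. With scalar Gaussian sensors and coordinate intervals, the design of [4] can be improved by the factor $e^{\gamma_{\rm E}}\ln q$ and asymptotically no further, regardless of memory or communication rounds. For these plants, reaching collective observability with polynomially many directions requires directions that depend on the sensors.

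The factor $M$ between our bounds matters when $M$ is exponential in $q$. In particular, Corollary 1(c) does not identify the smallest format that serves all orthonormal scalar sensors. Repeated complex eigenvalues, and the sharp constant for sparse sensors, also remain open.
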